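# Consistency of the model-based bootstrap for general statistics: the dimension of the exceptional set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model-based bootstrap in locally asymptotically normal models with a $p$-dimensional parameter. The resampling uses a $\sqrt n$-consistent estimator, and the statistic is an arbitrary test statistic or centred estimator. Among the parameters at which this statistic has a limit distribution, those at which the bootstrap error stays bounded away from zero form a set of dimension at most $p-1$. Those at which this happens for a proportion $a$ of the sample sizes, on the logarithmic scale, form a set of Hausdorff dimension at most $p-a$. The bounds are attained whenever the model admits a regular estimator with nonsingular normal limits. As a by-product, the exceptional set in the almost everywhere convolution theorem has dimension at most $p-1$. For models that are merely measurable, an estimator perturbed at its own rate of convergence gives a consistent bootstrap at almost every parameter with a limit distribution.

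*AMS subject classifications:* primary 62F40; secondary 62F12, 62F05, 28A78.

*Keywords:* Bootstrap; Consistency; Local asymptotic normality; Hausdorff dimension; Superefficiency.

## 1. Introduction

A proof of bootstrap consistency usually has two parts. One finds the limit distribution of a statistic, and then repeats the work for data drawn from the fitted model. Leucht and Neumann [1] asked for general results that make the second part unnecessary. Building on couplings of Bickel and Freedman [2] and Dehling and Mikosch [3], they obtained such results for degenerate U- and V-statistics. Later theorems, such as those in [4–6], cover further classes of statistics, each under conditions of its own.

In this paper we ask how much follows from the first part alone, for an arbitrary statistic. Consistency at every parameter does not follow, as the Hodges and James–Stein estimators show [7]. Likelihood ratio tests at singular points give other examples [8,9]. The familiar failures all occur on lower-dimensional subsets of the parameter space, but the general theory does not explain this. Putter and van Zwet [10] showed, under a continuity condition, that the exceptional set is of the first category. Beran [7] connected bootstrap failure with the lack of local equivariance, for which null-set theorems go back to Le Cam [11] and Bahadur [12]; see also [13, Section 8.6]. A null set of the first category may well have full dimension.

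We determine how large the exceptional set can be in a locally asymptotically normal model with $p$ parameters. Consider the parameters at which the statistic has a limit distribution. Failure for all large sample sizes is confined to a set of dimension at most $p-1$, and failure for a logarithmic proportion $a$ of them to a set of dimension at most $p-a$. Both bounds are sharp. If the statistic also has limits along local alternatives, all failures lie on countably many Lipschitz hypersurfaces. No smoothness of the statistic, or of its limit as a function of the parameter, is assumed. To our knowledge, these are the first general bounds on the dimension of the exceptional set.

The proof divides the parameter space into countably many pieces, on each of which the sampling distributions eventually stay close to one fixed law. Near a point where the bootstrap fails, such a piece must follow the zero set of a nontrivial entire function. Each scale at which this happens costs one dimension. Decompositions of this kind are familiar from Dolženko's work on cluster sets [14], and the final counting argument comes from the theory of mean porous sets [15,16]. In that theory a bound of the form $p-a$ is derived from holes of nearly maximal size. Here it comes from the analyticity of the Gaussian limit experiment.

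Section 2 contains the general results, including an elementary companion theorem for models without any regularity. In Section 3 we apply them to the testing problem of [1] and to superefficiency. The proofs are collected in Section 4.

## 2. Consistency of the model-based bootstrap for general statistics

We begin with the model and the statistic.

**(A1)** (i) The set $\Theta\subseteq\mathbb R^p$ is open. At sample size $n$ the data have distribution $P_{n,\theta}$, which depends measurably on $\theta\in\Theta$.

(ii) For each $\theta\in\Theta$ there are a matrix $I_\theta$ and random vectors $\Delta_{n,\theta}$ such that, under $P_{n,\theta}$, we have $\Delta_{n,\theta}\xrightarrow{d}N(0,I_\theta)$ and, whenever $h_n\to h$,

$$
\log\frac{dP_{n,\theta+h_n/\sqrt n}}{dP_{n,\theta}}=h'\Delta_{n,\theta}-\tfrac12h'I_\theta h+o_P(1).
$$

**(A2)** The quantity of interest is $R_n(\theta)=T_n-\sqrt n\,\psi(\theta)$, where $T_n$ is any $\mathbb R^k$-valued statistic and $\psi:\Theta\to\mathbb R^k$ is differentiable.

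**(A3)** The estimator $\widehat\theta_n$ takes values in $\Theta$, and $\sqrt n(\widehat\theta_n-\theta)=O_P(1)$ under $P_{n,\theta}$ for every $\theta$.

**Remark 1.** Test statistics correspond to $\psi=0$, with $\Theta$ the null model. An estimator $\widehat\psi_n$ of $\psi(\theta)$ corresponds to $T_n=\sqrt n\,\widehat\psi_n$. The data may be dependent, $I_\theta$ may be singular, and no uniformity in $\theta$ is required. For i.i.d. data, (A1)(ii) follows from differentiability in quadratic mean [13, Theorem 7.2]. Since $T_n$ and $\widehat\theta_n$ need not use all the data, it suffices to check (A1) after adding latent variables. Conditions on the density of the actual observations can often be avoided in this way.

Let $L_n(\theta)$ be the distribution of $R_n(\theta)$ under $P_{n,\theta}$. The bootstrap distribution is then $L_n(\widehat\theta_n)$. We put

$$
\Theta_0=\{\theta\in\Theta:\ L_n(\theta)\text{ converges weakly to a probability measure }L(\theta)\}.
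$$

We compare distributions through their characteristic functions. With $w$ the standard normal density on $\mathbb R^k$, let

$$
d(\mu,\nu)=\Big(\int|\widehat\mu(s)-\widehat\nu(s)|^2w(s)\,ds\Big)^{1/2}.
$$

This is a separable metric for weak convergence, and $d\le2$. The bootstrap error is

$$
e_n(\theta)=E_{n,\theta}\,d\big(L_n(\widehat\theta_n),L_n(\theta)\big),
$$

and the bootstrap is consistent at $\theta$ if $e_n(\theta)\to0$.

It is convenient to treat nonrandom perturbations of $\theta$ first. For $\varepsilon,M>0$ define

$$
\omega_n(\theta,M)=\sup_{\theta'\in\Theta,\ |\theta'-\theta|\le M/\sqrt n}d\big(L_n(\theta'),L_n(\theta)\big),\qquad
\mathcal N(\theta;\varepsilon,M)=\{n:\omega_n(\theta,M)>\varepsilon\}.
$$

The upper and lower logarithmic densities $\overline D(\mathcal N)$ and $\underline D(\mathcal N)$ of a set $\mathcal N\subseteq\mathbb N$ are the upper and lower limits, as $x\to\infty$, of

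$$
\frac1{\log x}\sum_{n\in\mathcal N,\ n\le x}\frac1n .
$$

For $a\in(0,1]$ we introduce the following sets, none of which depends on $\widehat\theta_n$:

$$
\begin{aligned}
F&=\{\theta\in\Theta_0:\ \mathcal N(\theta;\varepsilon,M)\text{ is infinite for some }\varepsilon,M\},\\
F_a^+&=\{\theta\in\Theta_0:\ \sup\nolimits_{\varepsilon,M}\overline D(\mathcal N(\theta;\varepsilon,M))\ge a\},\\
F_a^-&=\{\theta\in\Theta_0:\ \sup\nolimits_{\varepsilon,M}\underline D(\mathcal N(\theta;\varepsilon,M))\ge a\},\\
F_*&=\{\theta\in\Theta_0:\ \liminf\nolimits_n d(L_n(\theta+h/\sqrt n),L_n(\theta))>0\text{ for some }h\}.
\end{aligned}
$$

We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension, and recall that $\dim_H\le\dim_P$; see [17]. Let $B(x,r)$ denote a closed ball. A set $A$ is *porous* if for each $x\in A$ there are $c>0$ and arbitrarily small $r$ such that $B(x,r)$ contains a ball of radius $cr$ disjoint from $A$. Countable unions of porous sets are called *$\sigma$-porous*. They are Lebesgue null and of the first category. A Borel measure $\mu$ is *$s$-regular* if $\mu(B(x,r))/r^s$ is bounded away from zero and infinity for $x\in\operatorname{supp}\mu$ and $r\le1$.

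**Theorem 2.1.** *Assume (A1) and (A2).*

*(i) For every $a\in(0,1]$,*

$$
\dim_HF_a^+\le p-a\qquad\text{and}\qquad\dim_PF_a^-\le p-a .
$$

*(ii) The set $F$ is $\sigma$-porous, and it is a null set for every $s$-regular measure with $s>p-1$.*

*(iii) The set $F_*$ is covered by countably many graphs of Lipschitz functions defined on hyperplanes. For $p=1$ it is countable.*

The consequences for the bootstrap are as follows.

**Corollary 2.1.** *Assume (A1)–(A3).*

*(i) The bootstrap is consistent at every $\theta\in\Theta_0\setminus F$.*

*(ii) For $a\in(0,1]$, the set of $\theta\in\Theta_0$ such that $\overline D\{n:e_n(\theta)>\varepsilon\}\ge a$ for some $\varepsilon>0$ has Hausdorff dimension at most $p-a$.*

*(iii) The set of $\theta\in\Theta_0$ with $\liminf_ne_n(\theta)>0$ has packing dimension at most $p-1$.*

*(iv) If $L_n(\theta+h/\sqrt n)$ converges weakly for all $\theta$ and $h$, then the bootstrap is consistent outside countably many Lipschitz graphs.*

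Part (iv) covers the usual situation in which a failing bootstrap has a random limit distribution; compare [18]. Parts (i)–(iii) also allow for arbitrary oscillation in $n$. The next theorem shows that the dimension bounds cannot be improved.

**Theorem 2.2.** *Assume (A1). Let $\widehat\theta_n\in\Theta$ be regular with nonsingular normal limits; that is, for every $\theta$ and every $\theta_n=\theta+h_n/\sqrt n$ with $h_n$ convergent,*

$$
\sqrt n(\widehat\theta_n-\theta_n)\xrightarrow{d}N(0,\Sigma_\theta)\quad\text{under }P_{n,\theta_n},
$$

*with $\Sigma_\theta$ nonsingular. Let $a\in[0,1]$. Then there is an estimator $\widehat\psi_n$ of the first coordinate $\theta_1$ such that $R_n(\theta)=\sqrt n(\widehat\psi_n-\theta_1)$ has the following properties.*

*(i) $L_n(\theta)$ converges to $N(0,(\Sigma_\theta)_{11})$ for every $\theta\in\Theta$.*

*(ii) There are an infinite set $\mathcal N$ of logarithmic density $a$ and a set $E\subseteq\Theta$ with $\dim_HE=p-a$ such that $\liminf_{n\in\mathcal N}e_n(\theta)>0$ for all $\theta\in E$.*

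*For $a=1$ one can take $\mathcal N=\mathbb N$, with $E$ the intersection of $\Theta$ and a hyperplane. For i.i.d. data, (ii) is also attained by a test statistic that has a normal limit at every $\theta$.*

**Remark 2.** The case $a=0$ shows that $F$ itself can have dimension $p$, so the proportion of bad sample sizes has to enter any dimension bound. The case $a=1$ shows that $s>p-1$ is needed in Theorem 2.1(ii). All these statements are pointwise in $\theta$. They do not locate the exceptional set, and they do not give uniformly valid inference near it.

We finally drop local asymptotic normality. A null-set theorem survives if the estimator has an asymptotically absolutely continuous distribution.

**(A4)** There are constants $r_n\to\infty$ such that, for Lebesgue-almost every $\theta$, the $\Theta$-valued estimator $\widetilde\theta_n$ satisfies $r_n(\widetilde\theta_n-\theta)=O_P(1)$, and

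$$
P_{n,\theta}\big(r_n(\widetilde\theta_n-\theta)\in B_n\big)\to0
$$

for all Borel sets $B_n$ whose Lebesgue measure tends to zero.

The second condition can always be arranged. Suppose that $\widehat\theta_n$ has rate $r_n$, and let $\xi$ be an independent random vector with a Lebesgue density. Put $\widetilde\theta_n=\widehat\theta_n+\xi/r_n$ if this lies in $\Theta$, and $\widetilde\theta_n=\widehat\theta_n$ otherwise. Then (A4) holds, because $\sup_xP(\xi\in B_n-x)\to0$.

**Theorem 2.3.** *Assume (A1)(i) and (A4). Let $R_n(\theta)$ be any jointly measurable $\mathbb R^k$-valued function of the data and $\theta$. Then, for Lebesgue-almost every $\theta\in\Theta_0$,*

$$
d\big(L_n(\widetilde\theta_n),L_n(\theta)\big)\to0\quad\text{in probability}.
$$

**Remark 3.** The proof is a density-point variant of the averaging arguments of [11,12]. In this generality the null set cannot be reduced. Given a Borel null set $E$, append the constant $1_E(\theta)$ to an i.i.d. $N(\theta,\mathrm{Id})$ sample, and take this constant as the statistic. The bootstrap based on the sample mean then fails at every $\theta\in E$, for every $n$. If instead $E$ is a countable set containing all values of the estimator, the bootstrap fails at every $\theta\notin E$. Hence the second condition in (A4) cannot simply be omitted.

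## 3. Applications

### 3.1. Goodness-of-fit tests

Leucht and Neumann [1] proved that the bootstrap is valid for a characteristic function test of the normal inverse Gaussian (NIG) model. We can now treat an arbitrary test statistic, at the price of an exceptional set.

The parameter is $\theta=(\kappa,\mu,\sigma,\vartheta)'$ with $\kappa,\sigma>0$. An observation $X$ is conditionally $N(\mu+\vartheta Z,\sigma^2Z)$, where $Z$ is inverse Gaussian with mean $1$ and variance $\kappa$. Let $\widehat\theta_n$ be the moment estimator of [1], replaced by a fixed point of $\Theta$ when it falls outside $\Theta$. For $\gamma\in(0,1)$ let $t_\gamma^*$ be the $(1-\gamma)$-quantile of $L_n(\widehat\theta_n)$, and let $\gamma_n(\theta)=P_{n,\theta}(T_n>t_\gamma^*)$.

**Proposition 3.1.** *Let $T_n$ be any real statistic of an i.i.d. NIG sample that has a continuous limit distribution for every $\theta\in\Theta$. Then $\gamma_n(\theta)\to\gamma$ outside a $\sigma$-porous set. For $a\in(0,1]$, the set of $\theta$ such that*

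$$
\overline D\{n:|\gamma_n(\theta)-\gamma|>\varepsilon\}\ge a\quad\text{for some }\varepsilon>0
$$

*has Hausdorff dimension at most $4-a$.*

Thus a statistic with data-driven weights or preliminary tests needs no separate analysis on the bootstrap side to obtain these conclusions. The proof does not use the NIG density.

Theorem 2.3 gives a similar complement to the U-statistic theorem of [1]. Let $X_1,\dots,X_n$ be i.i.d. with distribution $Q_\theta$, and put

$$
U_n=\frac1n\sum_{i\ne j}H(X_i,X_j;\theta).
$$

Let $U_n^*$ be the same expression, computed with $\widetilde\theta_n$ from a sample drawn from $Q_{\widetilde\theta_n}$, and let $P^*$ denote the resampling probability.

**Proposition 3.2.** *Let $\Theta$ be open, $Q_\theta$ measurable in $\theta$, and $H$ jointly measurable. Suppose that, for every $\theta$, the kernel $H(\cdot,\cdot;\theta)$ is symmetric and degenerate under $Q_\theta$, with a finite positive second moment. Under (A4), for Lebesgue-almost every $\theta$,*

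$$
\sup_x|P^*(U_n^*\le x)-P_{n,\theta}(U_n\le x)|\to0\quad\text{in probability}.
$$

The continuity and moment convergence conditions of [1] are not needed here.

### 3.2. Superefficiency

The almost everywhere convolution theorem [13, Theorem 8.9] says that the limit distributions of an arbitrary estimator obey the information bound outside a Lebesgue null set. Theorem 2.1 lowers the dimension of this set by one.

**Proposition 3.3.** *Assume (A1) with $I_\theta$ nonsingular, and let $\psi$ be differentiable with derivative $\dot\psi_\theta$. Suppose that $\sqrt n(\widehat\psi_n-\psi(\theta))$ has a limit distribution $L(\theta)$ for every $\theta$. Then, outside a set of packing dimension at most $p-1$, there are probability measures $M_\theta$ with*

$$
L(\theta)=N\big(0,\dot\psi_\theta I_\theta^{-1}\dot\psi_\theta'\big)*M_\theta .
$$

**Remark 4.** By Anderson's lemma, the parameters at which $L(\theta)$ improves on the normal bound for some bowl-shaped loss therefore form a set of dimension at most $p-1$. A Hodges estimator that shrinks towards a hyperplane attains this value. For $p=1$ and a different definition of superefficiency, Vovk [19] proved that the exceptional set is countable.

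## 4. Proofs

We prepare the proof of Theorem 2.1 with three lemmas. For fixed $\theta\in\Theta_0$ write

$$
g_n(h)=d^2\big(L_n(\theta+h/\sqrt n),L_n(\theta)\big).
$$

On each bounded set of $h$, this is defined for all large $n$.

**Lemma 4.1.** *Assume (A1) and (A2), and let $\theta\in\Theta_0$. There is a constant $\Lambda$ with the following property. Every subsequence of $(g_n)$ has a further subsequence that converges locally uniformly on $\mathbb R^p$ to the restriction of an entire function $g$ satisfying*

$$
|g(z)|\le\Lambda\exp(\Lambda|z|^2),\qquad z\in\mathbb C^p. \tag{4.1}
$$

**Proof.** The pairs $(R_n(\theta),\Delta_{n,\theta})$ are tight under $P_{n,\theta}$. Pass to a subsequence along which they converge in distribution to $(R,\Delta)$. If $h_n\to h$, then

$$
R_n(\theta+h_n/\sqrt n)=R_n(\theta)-\dot\psi_\theta h+o(1).
$$

By (A1), the measures $P_{n,\theta+h_n/\sqrt n}$ are contiguous to $P_{n,\theta}$. Le Cam's third lemma [13, Theorem 6.6] shows that $L_n(\theta+h_n/\sqrt n)$ converges to the distribution with characteristic function

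$$
G(s,h)=E\exp\big\{is'(R-\dot\psi_\theta h)+h'\Delta-\tfrac12h'I_\theta h\big\}. \tag{4.2}
$$

Hence

$$
g_n(h_n)\to g(h):=\int|G(s,h)-G(s,0)|^2w(s)\,ds .
$$

As this holds for every convergent sequence $h_n$, the convergence is locally uniform.

Since $\Delta$ is normal, (4.2) defines an entire function of $h$, with

$$
|G(s,z)|\le\exp\big(\|\dot\psi_\theta\||s||z|+\|I_\theta\||z|^2\big).
$$

For real $h$, the complex conjugate of $G(s,h)$ is $G(-s,h)$. Therefore

$$
g(z)=\int\{G(s,z)-G(s,0)\}\{G(-s,z)-G(-s,0)\}\,w(s)\,ds
$$

is an entire extension of $g$. The inequality $2\|\dot\psi_\theta\||s||z|\le|s|^2/4+4\|\dot\psi_\theta\|^2|z|^2$ gives (4.1), with a constant that does not depend on the subsequence. □

For a polynomial $\pi$, let $\|\pi\|$ be the largest absolute value of a coefficient.

**Lemma 4.2.** *For each $m$ there is a constant $C=C(p,m)$ with the following property. For every integer $b\ge2$ there is $\tau>0$ such that, for each real polynomial $\pi\ne0$ of degree at most $m$, the set*

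$$
\{u\in B(0,1):|\pi(u)|\le\tau\|\pi\|\}
$$

*can be covered by at most $Cb^{p-1}$ balls of radius $1/b$.*

**Proof.** Let $Z(\pi)$ be the set of zeros of $\pi$ in $B(0,1)$. By Wongkew's theorem [20], for $\rho\le1$ the $\rho$-neighbourhood of $Z(\pi)$ has volume at most $C_0(p,m)\rho$. Comparing volumes, a maximal $(2b)^{-1}$-separated subset of $Z(\pi)$ has at most $Cb^{p-1}$ points. The open balls of radius $1/b$ around these points cover $Z(\pi)$.

On the rest of $B(0,1)$, which is compact, $|\pi|$ is bounded away from zero. The same balls therefore work, with some $\tau>0$, for all polynomials close to $\pi$. Compactness of $\{\pi:\|\pi\|=1\}$ yields a common $\tau$. □

For an integer $b\ge2$ put $j(n)=\lceil\log_b\sqrt n\rceil$. It is essential that the constant $C$ in the next lemma does not depend on $b$.

**Lemma 4.3.** *Assume (A1) and (A2). Let $\theta\in\Theta_0$ and $\varepsilon,M>0$. There is an integer $C\ge1$ such that, for every integer $b\ge2$, there are positive integers $\ell,n_0$ and a number $\eta>0$ with the following property. If $n\in\mathcal N(\theta;\varepsilon,M)$, $n\ge n_0$ and $r=\sqrt p\,b^{-j(n)-\ell}$, then*

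$$
\{\theta'\in\Theta\cap B(\theta,r):\ d(L_n(\theta'),L_n(\theta))\le\eta\}
$$

*can be covered by at most $Cb^{p-1}$ balls of radius $r/b$.*

**Proof.** Let $\mathcal G$ consist of the entire functions that are real on $\mathbb R^p$, satisfy (4.1), and have $\max_{h\in B(0,M)}|g(h)|\ge\varepsilon^2$. By Montel's theorem $\mathcal G$ is compact, and it does not contain the zero function. Hence there are $m$ and $c>0$ such that every $g\in\mathcal G$ has a Taylor coefficient at $0$ of order at most $m$ and modulus at least $c$. Otherwise some limit point in $\mathcal G$ would have only vanishing coefficients.

For $g\in\mathcal G$ and $0<t\le1$, let $\pi_{g,t}$ be the Taylor polynomial of degree $m$ of $u\mapsto g(tu)$. The choice of $m$ and Cauchy's estimates give

$$
\|\pi_{g,t}\|\ge ct^m,\qquad \sup_{u\in B(0,1)}|g(tu)-\pi_{g,t}(u)|\le C_1t^{m+1}, \tag{4.3}
$$

where $C_1>0$ is independent of $g$ and $t$. Take $C$ from Lemma 4.2, rounded up.

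Now fix $b$, and let $\tau$ be as in Lemma 4.2. Choose $\ell$ and $\eta$ such that

$$
t_0:=\sqrt p\,b^{-\ell}\le\min\{1,\,c\tau/(2C_1)\},\qquad \eta^2=\tfrac14c\tau(t_0/b)^m .
$$

If $g\in\mathcal G$, $t_0/b<t\le t_0$, $u\in B(0,1)$ and $|g(tu)|\le2\eta^2$, then (4.3) implies

$$
|\pi_{g,t}(u)|\le2\eta^2+C_1t^{m+1}\le c\tau t^m\le\tau\|\pi_{g,t}\|. \tag{4.4}
$$

By Lemma 4.1, all limits of $g_n$ along subsequences of $\mathcal N(\theta;\varepsilon,M)$ belong to $\mathcal G$. So for each sufficiently large $n$ in this set there is $g\in\mathcal G$ with $\sup_{B(0,1)}|g_n-g|\le\eta^2$.

Put $t=r\sqrt n$, which lies in $(t_0/b,t_0]$. A point $\theta'=\theta+ru$ of the set in the lemma satisfies $g_n(tu)\le\eta^2$, and therefore $|g(tu)|\le2\eta^2$. The assertion follows from (4.4) and Lemma 4.2. □

**Proof of Theorem 2.1.** Fix a countable $d$-dense set $\mathcal Y$ of distributions on $\mathbb R^k$.

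*Step 1: a countable decomposition.* Let $S\subseteq\Theta_0$, and suppose that a set $\mathcal N_\theta=\mathcal N(\theta;\varepsilon_\theta,M_\theta)$ has been chosen for each $\theta\in S$. Lemma 4.3 assigns an integer $C$ to each $\theta$. All assertions in (i) and (ii) are stable under countable unions, so we may assume that $C$ is the same throughout $S$. Put $C'=(2\sqrt p+2)^pC$, and fix an integer $b>C'$.

Lemma 4.3 remains true if $\eta$ is decreased or $n_0$ is increased. For each $\theta\in S$ we can therefore take $\eta$ rational and choose $y\in\mathcal Y$ and $n_0$ such that, in addition,

$$
d(L_n(\theta),y)\le\eta/2\qquad\text{for all }n\ge n_0. \tag{4.5}
$$

This is the point at which convergence of $L_n(\theta)$ is used. Partition $S$ according to $(\ell,\eta,n_0,y)$ and the half-open unit lattice cube containing $\theta$. There are countably many classes. Let $A$ be one of them.

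By (4.5), $d(L_n(\theta'),L_n(\theta))\le\eta$ for all $\theta,\theta'\in A$ and $n\ge n_0$. Put

$$
J_\theta=\{j(n)+\ell:\ n\in\mathcal N_\theta,\ n\ge n_0\}.
$$

Lemma 4.3 shows that, for $\theta\in A$ and $j\in J_\theta$,

$$
A\cap B(\theta,\sqrt p\,b^{-j})\ \text{ is covered by at most }Cb^{p-1}\text{ balls of radius }\sqrt p\,b^{-j-1}. \tag{4.6}
$$

Let $Q_j(\theta)$ be the half-open $b$-adic cube of side $b^{-j}$ containing $\theta$. It lies in the ball in (4.6). Each covering ball meets at most $(2\sqrt p+2)^p$ cubes of the next generation. Consequently,

$$
\text{for }j\in J_\theta,\text{ at most }C'b^{p-1}\text{ of the }b^p\text{ children of }Q_j(\theta)\text{ meet }A. \tag{4.7}
$$

*Step 2: proof of (i).* Fix $a'\in(0,a)$. For $\theta\in F_a^+$ choose $\mathcal N_\theta$ with $\overline D(\mathcal N_\theta)>a'$, and apply Step 1.

For $j\ge1$, the integers with $j(n)=j$ are those in $(b^{2j-2},b^{2j}]$. Their reciprocals sum to at most $2\log b$. Thus the upper and lower natural densities of $J_\theta$ are at least $\overline D(\mathcal N_\theta)$ and $\underline D(\mathcal N_\theta)$, respectively.

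Give the unit cube containing $A$ mass one. Divide the mass of each cube equally among those of its children that meet $A$. The masses in each generation sum to one. By (4.7), for $\theta\in A$,

$$
\operatorname{mass}(Q_j(\theta))\ge b^{-pj}(b/C')^{\#(J_\theta\cap[0,j))}.
$$

Put $s=p-a'(1-\log_bC')$, and call a cube of generation $j$ *heavy* if its mass is at least $b^{-sj}$. There are at most $b^{sj}$ heavy cubes in that generation, and $Q_j(\theta)$ is heavy whenever $\#(J_\theta\cap[0,j))\ge a'j$.

Every point of $A$ thus lies in heavy cubes of infinitely many generations. For $s'>s$ we have

$$
\sum_jb^{sj}(\sqrt p\,b^{-j})^{s'}<\infty,
$$

so $A$ has $s'$-dimensional Hausdorff measure zero. Hence $\dim_HA\le s$, and therefore $\dim_HS\le s$. Since $C'$ does not depend on $b$, letting $b\to\infty$ gives $\dim_HS\le p-a'$. We take the union over $C$ and then let $a'\uparrow a$. This proves the first bound.

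For $\theta\in F_a^-$ choose $\mathcal N_\theta$ with $\underline D(\mathcal N_\theta)>a'$. Then $Q_j(\theta)$ is heavy for all large $j$. The points for which this holds from a given generation onwards form a set of upper box dimension at most $s$. Thus $\dim_PA\le s$, and we conclude as before.

*Step 3: proof of (ii).* For $\theta\in F$ choose $\mathcal N_\theta$ infinite. Since $b>C'$, (4.7) shows that for infinitely many $j$ some child of $Q_j(\theta)$ is disjoint from $A$. Hence $A$ is porous.

Now let $\mu$ be $s$-regular with $s>p-1$, and denote its outer measure also by $\mu$. For $\theta\in A\cap\operatorname{supp}\mu$ and large $j\in J_\theta$, (4.6) gives

$$
\frac{\mu\big(A\cap B(\theta,\sqrt p\,b^{-j})\big)}{\mu\big(B(\theta,\sqrt p\,b^{-j})\big)}\le C_\mu C\,b^{p-1-s},
$$

where $C_\mu$ depends only on $\mu$. Choose $b$ at the outset so large that the right-hand side is less than $1/2$. Then no point of $A$ is a $\mu$-density point of $A$. The density theorem for Radon measures holds for the outer measure of arbitrary sets [17, Chapter 2], and it yields $\mu(A)=0$.

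*Step 4: proof of (iii).* Let $\theta\in F_*$, and take $h$ as in the definition. There are $\rho,\eta>0$ and $n_0$ such that

$$
d\big(L_n(\theta+v/\sqrt n),L_n(\theta)\big)>\eta\qquad\text{for }|v-h|\le\rho,\ n\ge n_0. \tag{4.8}
$$

Otherwise $g_n(h_n)\to0$ along some subsequence with $h_n\to h$. Lemma 4.1 would then give $g_n(h)\to0$ along a further subsequence, contrary to the choice of $h$.

After small changes we may take $h,\rho,\eta$ rational and arrange (4.5) as well. Note that $\rho<|h|$, since (4.8) fails for $v=0$. Let $A$ be a class of points with the same $(h,\rho,\eta,n_0,y)$. By (4.5) and (4.8), no $\theta,\theta'\in A$ satisfy $|\sqrt n(\theta'-\theta)-h|\le\rho$ for any $n\ge n_0$.

Consider the cone $\Gamma=\{tv:t>0,\ |v-h|\le\rho/2\}$. If $u=tv\in\Gamma$ is sufficiently short, then $n=\lfloor t^{-2}\rfloor$ satisfies $n\ge n_0$ and $|\sqrt n\,u-h|\le\rho$. Split $A$ into countably many sets of sufficiently small diameter. Within each of them, no difference of two points lies in $\Gamma$ or $-\Gamma$. Such a set is contained in the graph of a Lipschitz function on $h^\perp$. For $p=1$ it has at most one point. □

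**Proof of Corollary 2.1.** Since $d\le2$,

$$
e_n(\theta)\le\omega_n(\theta,M)+2P_{n,\theta}\big(\sqrt n|\widehat\theta_n-\theta|>M\big).
$$

By (A3), for each $\varepsilon>0$ there is $M$ such that all but finitely many $n$ with $e_n(\theta)>\varepsilon$ belong to $\mathcal N(\theta;\varepsilon/2,M)$. This proves (i). It also shows that the sets in (ii) and (iii) are contained in $F_a^+$ and $F_1^-$, respectively.

Under the assumption of (iv), $g_n$ converges pointwise, and hence locally uniformly by Lemma 4.1. If $\theta\in F$, the limit is not identically zero, so $\theta\in F_*$. □

**Proof of Theorem 2.2.** We vary Hodges' construction by using reflections in place of shrinkage. After a translation we may assume that $0\in\Theta$. Put

$$
l_m=\min\{2m+1,\lfloor2am+3\sqrt m\rfloor\},\qquad
S=\bigcup_{m\ge1}\{m^2+1,\dots,m^2+l_m\}.
$$

The set $S$ has natural density $a$. Define the compact set

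$$
K=\Big\{\sum_{i\in\mathbb N\setminus S}x_i2^{-i}:x_i\in\{0,1\}\Big\},
$$

and let $E=\{\theta\in\Theta:\theta_1\in K\}$.

Choose the digits $x_i$ by fair coin tosses. The resulting measure on $K$ gives mass at most $2^{-(1-a)j+o(j)}$ to every interval of length $2^{-j}$, and positive mass to every neighbourhood of $0$. The mass distribution principle, applied to its product with Lebesgue measure on $\mathbb R^{p-1}$, gives $\dim_HE\ge p-a$.

Let $K_m\subseteq K$ consist of the expansions truncated after $m^2$ digits. Its points are $2^{-m^2}$-separated, and each point of $K$ is within $2^{-m^2-l_m}$ of $K_m$. Let $\mathcal N$ be the set of $n$ for which there is an $m$, necessarily unique, with

$$
m^2+\sqrt m\le\log_2\sqrt n\le m^2+l_m-\sqrt m. \tag{4.9}
$$

This set is infinite and has logarithmic density $a$. If $n\in\mathcal N$ and $|\widehat\theta_{n,1}-c|\le2^{-m^2-2}$ for some $c\in K_m$, put

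$$
\widehat\psi_n=2c-\widehat\theta_{n,1}.
$$

In all other cases put $\widehat\psi_n=\widehat\theta_{n,1}$. Write $v_\theta=(\Sigma_\theta)_{11}$.

If $\theta_1\notin K$, then $\widehat\psi_n=\widehat\theta_{n,1}$ with probability tending to one, because $K$ is closed. For $n\notin\mathcal N$ the two estimators coincide. In both cases the limit is $N(0,v_\theta)$.

Now let $\theta\in E$ and $n\to\infty$ in $\mathcal N$. Let $c_n$ be the point of $K_m$ nearest to $\theta_1$. By (4.9),

$$
\sqrt n\,|c_n-\theta_1|\le2^{-\sqrt m}\to0,\qquad
\sqrt n\,2^{-m^2-2}\ge2^{\sqrt m-2}\to\infty .
$$

Let $\theta_n=\theta+h_n/\sqrt n$ with $h_n\to h$. Under $P_{n,\theta_n}$ the reflection at $c_n$ is applied with probability tending to one, and so

$$
\sqrt n(\widehat\psi_n-\theta_{n,1})=-\sqrt n(\widehat\theta_{n,1}-\theta_{n,1})-2h_1+o_P(1)\xrightarrow{d}N(-2h_1,v_\theta). \tag{4.10}
$$

The case $h=0$ completes the proof of (i). Since (4.10) holds for every convergent $h_n$, the extended continuous mapping theorem gives, along $\mathcal N$,

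$$
e_n(\theta)\to E\,d\big(N(-2Y,v_\theta),N(0,v_\theta)\big)>0,\qquad Y\sim N(0,v_\theta).
$$

The bound $\dim_HE\le p-a$ follows from Corollary 2.1(ii) if $a>0$, and is trivial if $a=0$.

For $a=1$ we may instead take $K=\{0\}$ and reflect at $0$ whenever $|\widehat\theta_{n,1}|\le n^{-1/4}$. Then (4.10) holds along the full sequence.

Finally, suppose that the data are i.i.d., and let $n'=\lfloor n/2\rfloor$. Put

$$
T_n=\sqrt{n'}\,\big\{\widehat\psi_{n'}(X_1,\dots,X_{n'})-\widehat\theta_{n',1}(X_{n'+1},\dots,X_{2n'})\big\}.
$$

This statistic has the limit $N(0,2v_\theta)$ at every $\theta$. For $\theta\in E$ and $n'\in\mathcal N$, its limit under $P_{n,\theta_n}$ is $N(-\sqrt2h_1,2v_\theta)$. The set $\{n:n'\in\mathcal N\}$ again has logarithmic density $a$, so the same argument applies. □

**Proof of Theorem 2.3.** For rational $\varepsilon>0$, $y\in\mathcal Y$ and $n_0\in\mathbb N$, consider the Borel set

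$$
A=\{\theta\in\Theta:d(L_n(\theta),y)\le\varepsilon\text{ for all }n\ge n_0\}.
$$

There are countably many such sets. By Lebesgue's density theorem, almost every $\theta$ is a density point of each of them that contains it. Let $\theta\in\Theta_0$ have this property and satisfy the conditions in (A4).

Given a rational $\varepsilon>0$, choose such a set $A$ containing $\theta$. For each $M$, the Lebesgue measure of

$$
\{h:|h|\le M,\ \theta+h/r_n\notin A\}
$$

tends to zero. The two conditions in (A4) therefore imply $P_{n,\theta}(\widetilde\theta_n\notin A)\to0$. On the complementary event, $d(L_n(\widetilde\theta_n),L_n(\theta))\le2\varepsilon$ for $n\ge n_0$. □

**Proof of Proposition 3.1.** We regard the pairs $(X_j,Z_j)$ as the data. Their density is proportional to

$$
z^{-2}\exp\Big\{-\frac{\alpha(x-\mu)^2}{2z}+\beta x-\frac{u}{2z}-\frac{vz}{2}\Big\},
$$

where $\alpha=\sigma^{-2}$, $\beta=\vartheta/\sigma^2$, $u=1/\kappa$ and $v=\beta^2/\alpha+1/\kappa$. This belongs to the exponential family with statistic $(x^2/z,\,x/z,\,x,\,1/z,\,z)$.

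The expression is integrable under the open conditions $\alpha>0$, $u>0$ and $v>\beta^2/\alpha$. Hence the natural parameter is a smooth function of $\theta$ with values in the interior of the natural parameter space. Assumption (A1) follows from [13, Example 7.7 and Theorem 7.2], and (A3) is equation (3.6) of [1].

Let $\Phi$ be the continuous limit distribution function of $T_n$, and $\Phi_n^*$ the bootstrap distribution function. Suppose that $e_n(\theta)\to0$ along a subsequence. Along it, Pólya's theorem gives $\sup_x|\Phi_n^*(x)-\Phi(x)|\to0$ in probability. Moreover,

$$
\{\Phi_n^*(T_n-)>1-\gamma\}\subseteq\{T_n>t_\gamma^*\}\subseteq\{\Phi_n^*(T_n)\ge1-\gamma\},
$$

and $\Phi(T_n)$ is asymptotically uniform. Thus $\gamma_n(\theta)\to\gamma$ along the subsequence.

It follows that for each $\varepsilon>0$ there is $\varepsilon'>0$ such that all but finitely many $n$ with $|\gamma_n(\theta)-\gamma|>\varepsilon$ satisfy $e_n(\theta)>\varepsilon'$. Theorem 2.1 and Corollary 2.1 now give both assertions. □

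**Proof of Proposition 3.2.** For every $\theta$, the statistic $U_n$ converges in distribution to a nontrivial weighted sum of independent centred $\chi_1^2$ variables [21, Section 5.5.2]. This limit is continuous. We apply Theorem 2.3 with $R_n(\theta)=U_n$, followed by Pólya's theorem. □

**Proof of Proposition 3.3.** Let $\theta\notin F_1^-$. For each $m$, infinitely many $n$ satisfy $\omega_n(\theta,m)\le1/m$. Hence $g_n\to0$ locally uniformly along some subsequence.

Along a further subsequence, (4.2) applies and gives $G(s,h)=G(s,0)$ for all real $s$ and $h$. We finish with the classical characteristic function proof of the convolution theorem. The identity extends to complex $h$, and the choice $h=-iI_\theta^{-1}\dot\psi_\theta's$ yields

$$
Ee^{is'R}=\exp\big(-\tfrac12s'\dot\psi_\theta I_\theta^{-1}\dot\psi_\theta's\big)\;E\exp\big\{is'(R-\dot\psi_\theta I_\theta^{-1}\Delta)\big\}.
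$$

Since $R$ has distribution $L(\theta)$, this is the required convolution. By Theorem 2.1(i), $\dim_PF_1^-\le p-1$. □

## References

[1] A. Leucht, M.H. Neumann, Consistency of general bootstrap methods for degenerate U-type and V-type statistics, J. Multivariate Anal. 100 (2009) 1622–1633.

[2] P.J. Bickel, D.A. Freedman, Some asymptotic theory for the bootstrap, Ann. Statist. 9 (1981) 1196–1217.

[3] H. Dehling, T. Mikosch, Random quadratic forms and the bootstrap for U-statistics, J. Multivariate Anal. 51 (1994) 392–413.

[4] O. Key, A. Gretton, F.-X. Briol, T. Fernandez, Composite goodness-of-fit tests with kernels, J. Mach. Learn. Res. 26 (51) (2025) 1–60.

[5] F. Brück, V. Reimoser, F. Baier, Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap for degenerate U-statistics with estimated parameters, arXiv:2510.22792, 2025.

[6] A. Derumigny, M. Galanis, W. Schipper, A. van der Vaart, Bootstrapping not under the null?, arXiv:2512.10546, 2025.

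[7] R. Beran, Diagnosing bootstrap success, Ann. Inst. Statist. Math. 49 (1997) 1–24.

[8] M. Drton, B. Williams, Quantifying the failure of bootstrap likelihood ratio tests, Biometrika 98 (2011) 919–934.

[9] P. Tuvaandorj, Bootstrap likelihood ratio tests: quotient geometry and conditional inference, arXiv:2611.37598, 2026.

[10] H. Putter, W.R. van Zwet, Resampling: consistency of substitution estimators, Ann. Statist. 24 (1996) 2297–2318.

[11] L. Le Cam, On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates, Univ. California Publ. Statist. 1 (1953) 277–330.

[12] R.R. Bahadur, On Fisher's bound for asymptotic variances, Ann. Math. Statist. 35 (1964) 1545–1552.

[13] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, Cambridge, 1998.

[14] E.P. Dolženko, Boundary properties of arbitrary functions, Izv. Akad. Nauk SSSR Ser. Mat. 31 (1967) 3–14.

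[15] P. Koskela, S. Rohde, Hausdorff dimension and mean porosity, Math. Ann. 309 (1997) 593–609.

[16] D.B. Beliaev, S.K. Smirnov, On dimension of porous measures, Math. Ann. 323 (2002) 123–141.

[17] P. Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, Cambridge, 1995.

[18] G. Cavaliere, I. Georgiev, Inference under random limit bootstrap measures, Econometrica 88 (2020) 2547–2574.

[19] V. Vovk, Superefficiency from the vantage point of computability, Statist. Sci. 24 (2009) 73–86.

[20] R. Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, Pacific J. Math. 159 (1993) 177–184.

[21] R.J. Serfling, Approximation Theorems of Mathematical Statistics, Wiley, New York, 1980.
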